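\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\qbar}{\bar{q}}
\newcommand{\ubar}{\bar{u}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\title{Stochastic Dual Coordinate Ascent \\ with Local Center of Gravity Method}
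\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a splitting method for objectives made of $K$ linearly coupled blocks, such as sub-batches of samples and groups of a structured regularizer.
Dual coordinate methods charge each block for the largest singular value of its matrix $A_i$, so they slow down when the samples of a sub-batch are correlated.
Our method converges exponentially, and it pays only polylogarithmically many proximal operations for each outlying singular value.
Simultaneously for all $i$, block $i$ is called $\Ot(\min\{1+\|A_i\|,\,h(\sqrt{\omega}A_i)\})$ times.
Here $h(A)$ is of the order of $1+\min_k\{k+\sigma_{k+1}(A)\}$, and $\omega\in[1,K]$ measures the correlation between different blocks.
We also show that, for every matrix, every randomized method needs about $h(A_i)$ calls to block $i$ in the worst case.
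Hence the method is optimal for each block, up to logarithms, when $\omega$ is bounded, and for arbitrary $\omega$ when the block has a flat spectrum.
In particular, each group of a nonsmooth structured regularizer needs a number of calls nearly linear in its own size.
All bounds count proximal operations, not arithmetic operations.

\noindent {\bf Keywords}: Stochastic Dual Coordinate Ascent, Center of Gravity Method, Oracle Complexity, Structured Sparsity.
\end{abstract}

\section{Introduction}

This paper studies how often a splitting method has to visit each block of a regularized learning problem.
Stochastic dual coordinate ascent (SDCA) visits one sample in each iteration and converges exponentially \citep{SZ13}.
\citet{Suzuki13} combined it with the alternating direction method of multipliers.
His method, SDCA-ADMM, divides the samples into $K$ fixed sub-batches and accepts a structured regularizer $\psi(B^\top w)$.
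Its rate is governed by the largest eigenvalue of a block diagonal matrix that dominates the Gram matrix of each sub-batch.
He observed that larger sub-batches therefore help when the samples are nearly orthogonal, and do not help when they are strongly correlated.
He left a better choice of this matrix as future work.

Later methods improved the rate but kept the dependence on the spectral norm.
If $A_i$ is the normalized matrix of block $i$, accelerated primal-dual coordinate methods need $O(\sum_i(1+\|A_i\|))$ proximal operations to halve the error \citep{ZX17,CERS18}.
A very different method of \citet{DJLPY22} has only logarithmic dependence on the norms, and its number of calls is nearly the sum of the block dimensions.
Neither bound suits a sub-batch of correlated samples.
Such a block has a few large singular values and many small ones, so its norm and its dimension are both large.
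Removing the large singular values from the whole matrix does not resolve this, because every sub-batch may have its own dominant directions.

We show that each block can pay for its own large singular values, additively.
The relevant quantity is
\begin{equation}
\label{eq:index}
h(A):=\min\{k\in\{1,2,\dots\}\mid \sigma_{k+1}(A)\le k\},
\end{equation}
where $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values, padded with zeros.
Our method, SDCA with Local Center of Gravity (SDCA-LCG), treats each block in one of two ways.
A {\it sampled} block is updated at random times, as in SDCA, and costs $O(1+\|A_i\|)$ calls.
A {\it cutting} block keeps a log-concave distribution on its own variables and decides by itself when to make a call.
It costs about $h(M_i^{1/2})$ calls, where $\Diag(M_i)$ is any block diagonal matrix dominating the Gram matrix of the cutting blocks.
Thus the largest eigenvalue of the dominating matrix enters only through a logarithm.
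The bounds hold for each block separately, for arbitrary convex smooth losses, and from an arbitrary starting point.

We also prove that $h(A_i)$ is a lower bound, up to a logarithm, for every matrix and every randomized method.
The two bounds agree when different blocks are weakly correlated, however strong the correlation inside the blocks is.
They also agree for every block with a flat spectrum.
We have not closed the gap for a block that has large outliers together with a long tail shared with many other blocks.
Like the classical center of gravity method, SDCA-LCG uses exact means of log-concave distributions, and we make no claim about its arithmetic cost.

\section{Structured Regularization and its Primal-Dual Formulation}
\label{sec:formulation}

In this section, we state the problem and its optimality condition. We consider
\begin{equation}
\label{eq:problem}
\min_{w\in\Real^p}\ g(w)+\sum_{i=1}^K f_i(A_iw),\qquad A_i\in\Real^{m_i\times p},
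\end{equation}
under the following normalization.

\begin{Assumption}
\label{ass:convex}
The function $g$ is proper, closed and $1$-strongly convex. Each $f_i$ is convex with a $1$-Lipschitz gradient.
\end{Assumption}

For example, let $Z=[z_1,\dots,z_n]$ be the samples, let $\ell_j$ be convex $\gamma$-smooth losses, and consider $\frac1n\sum_j\ell_j(z_j^\top w)$ plus a $\lambda$-strongly convex regularizer.
Split the samples into sub-batches $I_1,\dots,I_K$ and take $\sqrt\lambda w$ as the variable. This gives \eqref{eq:problem} with
\begin{equation}
\label{eq:scaling}
A_i=\sqrt{\frac{\gamma}{n\lambda}}\,Z_{I_i}^\top,\qquad
f_i(t)=\frac1n\sum_{j\in I_i}\ell_j\big(\sqrt{n/\gamma}\,t_j\big).
\end{equation}
We never use the separability of this $f_i$.
Nonsmooth structured regularizers are brought into the same form in Section \ref{sec:examples}.

Let $A$ be the matrix that stacks $A_1,\dots,A_K$.
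We collect the primal variable $w$ and the dual variable $x=(x_1,\dots,x_K)$ into $y=(y_0,y_1,\dots,y_K)=(w,x_1,\dots,x_K)$, and put
\[
\phi_0=g,\quad S_0y=-A^\top x,\qquad\quad \phi_i=f_i^*,\quad S_iy=A_iw\quad(1\le i\le K).
\]
All of $\phi_0,\dots,\phi_K$ are $1$-strongly convex.
For a pair $q=(u,v)$ of vectors of equal dimension, we write $Q(q):=\langle u,v\rangle$.

\begin{Lemma}
\label{lem:optimality}
Let $w^*$ solve \eqref{eq:problem} and let $x_i^*=\nabla f_i(A_iw^*)$. Then $S_iy^*\in\partial\phi_i(y_i^*)$ for $i=0,\dots,K$.
Moreover, with $q_i^*:=(y_i^*,S_iy^*)$ and $p_i:=(y_i,S_iy)$, every $y$ satisfies
\begin{equation}
\label{eq:cancel}
\sum_{i=0}^K Q(q_i^*-p_i)=0 .
\end{equation}
\end{Lemma}
\begin{proof}
The inclusion for $i=0$ is the optimality condition of \eqref{eq:problem}, and those for $i\ge1$ restate $x_i^*=\nabla f_i(A_iw^*)$.
The term $i=0$ of \eqref{eq:cancel} is $-\langle A(w^*-w),x^*-x\rangle$, and the other terms sum to its negative.
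\end{proof}

The matrices are known. A {\it call} to block $i$ is one evaluation of
\[
\prox(t\,|\,\phi_i/\rho):=\mathop{\arg\min}_u\Big\{\tfrac12\|u-t\|^2+\phi_i(u)/\rho\Big\}
\]
with a scalar $\rho>0$. By Moreau's identity, this is equivalent to one proximal operation of $\phi_i^*$.
The index \eqref{eq:index} satisfies, for every integer $k\ge0$ and every $c\ge1$,
\begin{equation}
\label{eq:indexbounds}
h(A)\le 1+\min\big\{k+\sigma_{k+1}(A),\ \rank(A),\ \|A\|_F^{2/3}\big\},\qquad h(cA)\le\lceil c\rceil h(A).
\end{equation}
The bound by the Frobenius norm follows from $\sigma_{k+1}(A)\le\|A\|_F/\sqrt k$, and the others are immediate.

\section{Proposed Method: SDCA with Local Center of Gravity}
\label{sec:method}

In this section, we describe one stage of the method. A stage halves the mean squared error.
It moves a point $y(s)$ during a time interval $0\le s\le16$ and makes calls at finitely many instants.
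We partition $\{0,\dots,K\}$ into the sampled blocks $\calS$ and the cutting blocks $\calC$, with $0\in\calC$.

\subsection{The Cut Given by One Call}

For $b=(b_u,b_v)$, let $T_b(q):=Q(q)-Q(q-b)$ be the tangent of $Q$ at $b$. It is affine in $q$, with gradient $(b_v,b_u)$.
To {\it call block $i$ at $b$} means to compute the step $d$ and the affine function $a$ given by
\begin{subequations}
\label{eq:call}
\begin{align}
d&=\prox(b_u+b_v/\rho_i\,|\,\phi_i/\rho_i)-b_u,\\
a(u,v)&=T_b(u,v)+\langle d,(v-b_v)-\rho_i(u-b_u)\rangle+\frac{\rho_i}{2}\|d\|^2 .
\end{align}
\end{subequations}
We call $a$ a {\it cut}. The parameter $\rho_i\ge4$ is fixed below.

\begin{Lemma}
\label{lem:cut}
We have $a(b)\ge Q(b)$ and
$a(q_i^*)\le Q(q_i^*)-\frac12\|y_i^*-b_u\|^2-\frac{\rho_i}{4}\|d\|^2$.
\end{Lemma}
\begin{proof}
The first claim is clear. The pair $\hat q=(\hat u,\hat v)=(b_u+d,\,b_v-\rho_id)$ satisfies $\hat v\in\partial\phi_i(\hat u)$, and expanding $Q(q-\hat q)$ gives
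$a(q)=Q(q)-Q(q-\hat q)-\frac{\rho_i}{2}\|d\|^2$.
Strong convexity gives $Q(q_i^*-\hat q)\ge\|y_i^*-\hat u\|^2$.
It remains to use $\rho_i/4\ge1$ and $\|y_i^*-\hat u\|^2+\|d\|^2\ge\frac12\|y_i^*-b_u\|^2$.
\end{proof}

\subsection{Update of a Cutting Block}

The cutting blocks use a block diagonal upper bound of their Gram matrix.

\begin{Assumption}
\label{ass:majorant}
$M_0=A^\top A$, and $M_i$ $(i\in\calC\setminus\{0\})$ are positive semidefinite matrices such that
\[
\Big\|\sum_{i\in\calC\setminus\{0\}}A_i^\top x_i\Big\|^2\le\sum_{i\in\calC\setminus\{0\}}x_i^\top M_ix_i\qquad\text{for all }x .
\]
\end{Assumption}

This does not restrict the problem, because $M_i=KA_iA_i^\top$ is always admissible.
For $i\in\calC$ we set $\rho_i=4h(M_i^{1/2})$, which may be far smaller than $\|A_i\|$.
Let $H_i$ be obtained from $M_i$ by raising all eigenvalues below $\rho_i^2$ to $\rho_i^2$, and put
\[
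\beta_i=\|H_i\|^{1/2},\qquad L_i=\lceil400\log\beta_i\rceil,\qquad N_i=240\rho_iL_i .
\]
In the rest of this subsection we drop the index $i$ from the quantities owned by the block, and write $\|(u,v)\|_H^2:=\|u\|^2+v^\top H^{-1}v$.

Let $y^\circ$ be the starting point of the stage and $q^\circ=(y_i^\circ,S_iy^\circ)$.
The block keeps a convex function $V$ and a temperature $\theta>0$. They define the distribution
\[
\mu(dq)\ \propto\ \exp\Big(-\frac{\frac12\|q-q^\circ\|_H^2+V(q)}{\theta}\Big)dq ,
\]
whose mean is denoted by $\qbar=(\ubar,\bar v)$. The current iterate of the block is $y_i:=\ubar$.

The block also keeps a {\it bundle}, which is a list of recent cuts.
We write $F$ for their pointwise maximum, $\alpha$ for the time since the bundle was opened, and $b$ for the point of its first call.
The {\it deficit} of the bundle is $e:=Q(\qbar)-\EE_\mu[F]$.
There are three operations.

\medskip
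\noindent{\bf Restart.} If $\|\qbar-b\|_H^2\ge L\theta$, or the bundle has $L$ cuts, call the block at $\qbar$ and open a new bundle containing only the resulting cut $a$:
\[
V(q)\leftarrow V(q)+\tfrac14\big(\|q-b\|_H^2-\|q-\qbar\|_H^2\big),\qquad b\leftarrow\qbar,\quad F\leftarrow a,\quad\alpha\leftarrow0 .
\]

\noindent{\bf Cut.} Otherwise, if $\alpha e\ge\theta$, call the block at $\qbar$ and add the cut $a$ to the bundle:
\[
V\leftarrow V+\alpha\max\{a-F,0\},\qquad F\leftarrow\max\{F,a\}.
\]

\noindent{\bf Flow.} While no cutting block satisfies either condition, time advances without calls:
\[
\frac{\partial V}{\partial s}=F-T_{p_i(s)},\qquad\frac{d\alpha}{ds}=1,\qquad\text{where }p_i(s)=(y_i(s),S_iy(s)).
\]

In Restart and Cut, $\qbar$ is the mean before the operation. After each of them we set $\theta\leftarrow(1+1/N)\theta$.
A Cut changes $V$ as though the new cut had been in the bundle from the beginning.
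Hence the bundle always contributes $\alpha F$ to $V$, and $V$ stays convex.

\subsection{Update of a Sampled Block}

For $i\in\calS$ we set $\rho_i=\max\{4,\|A_i\|\}$ and give the block an independent Poisson clock of rate $2\rho_i$.
When the clock rings, we call the block at $p_i=(y_i,A_iy_0)$ and update
\begin{equation}
\label{eq:sample}
y_i\leftarrow y_i+\frac d2,\qquad
V_0(u,v)\leftarrow V_0(u,v)+\frac{1}{2\rho_i}\langle A_i^\top d,\,u-y_0\rangle ,
\end{equation}
where $y_0$ is the value before the ring.
The first rule is a damped proximal step on the dual variables of one sub-batch.
The second passes the change to the primal variable, as the multiplier update of SDCA-ADMM does.
Between rings $y_i$ is constant.
Algorithm \ref{alg:stage} summarizes a stage.

\begin{algorithm}[h]
\caption{One stage of SDCA-LCG}
\label{alg:stage}
\begin{algorithmic}
\STATE {\bfseries Input:} a starting point $y^\circ$ and a radius $r>0$.
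\STATE For $i\in\calS$, set $y_i=y_i^\circ$.
\STATE For $i\in\calC$, set $V_i=0$, $b_i=q_i^\circ$, $\theta_i=\theta_i^\circ:=2r^2/((K+1)N_i)$, and perform Restart.
\WHILE{$s<16$}
\STATE Perform Restart or Cut on the cutting blocks until none of them satisfies either condition.
\STATE Run Flow until a condition holds, a clock rings, or $s=16$.
\STATE If the clock of $i\in\calS$ rings, perform \eqref{eq:sample}.
\ENDWHILE
\STATE {\bfseries Output:} $\frac1{16}\int_0^{16}y(s)\,ds$.
\end{algorithmic}
\end{algorithm}

Note that the distribution of block $i\ge1$ lives on $\Real^{2m_i}$, and that the block sees the rest of the problem only through $A_iw$.

\section{Linear Convergence of SDCA-LCG}
\label{sec:convergence}

In this section, we give the convergence rate and a lower bound.

\begin{Theorem}
\label{th:upper}
Suppose that Assumptions \ref{ass:convex} and \ref{ass:majorant} hold and $\|y^{(0)}-y^*\|\le r_0$.
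Let $y^{(t)}$ be the output of Algorithm \ref{alg:stage} with starting point $y^{(t-1)}$ and radius $2^{-(t-1)/2}r_0$.
Then every stage terminates almost surely, and
\[
\EE\|y^{(t)}-y^*\|^2\le2^{-t}r_0^2 .
\]
In each stage, the number $\nu_i$ of calls to block $i$ satisfies
\begin{align*}
\EE[\nu_i]&=32\max\{4,\|A_i\|\}&&(i\in\calS),\\
\EE[\nu_i]&\le(N_i+1)\log(16(K+1))=O\big(h(M_i^{1/2})\log(2+\|M_i\|)\log(K+1)\big)&&(i\in\calC).
\end{align*}
If $\calS$ is empty, the method and the bounds are deterministic.
\end{Theorem}

The proof is given in Appendix \ref{app:upper}.
Its main point is that every call to a cutting block raises the free energy of that block by a constant multiple of its temperature, in an amortized sense.
The free energies of different blocks are linked only by the terms $Q(q_i^*-p_i)$, which cancel by \eqref{eq:cancel}.
This bounds all temperatures at once.
Since a temperature grows geometrically with the number of calls, each block obtains a bound of its own.

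We now make two choices of $M_i$. Let $\omega$ be the smallest number in $[1,K]$ such that
\[
\Big\|\sum_{i=1}^KA_i^\top x_i\Big\|^2\le\omega\sum_{i=1}^K\|A_i^\top x_i\|^2\qquad\text{for all }x .
\]
This parameter also appears in distributed dual methods \citep{Ma15}.
It depends only on the row spaces of the blocks, and equals $1$ when they are orthogonal.
Below, $\Ot$ hides powers of the logarithms of $K$, of $1/\epsilon$ and of the magnitudes of the data.

\begin{Corollary}
\label{cor:main}
The accuracy $\EE\|y-y^*\|^2\le\epsilon^2r_0^2$ can be reached with $\Ot(h(A))$ expected calls to $g$ and, simultaneously for all $i\ge1$, with either of the following bounds.
\begin{itemize}
\item[(a)] Block $i$ is called $\Ot\big(\min\{1+\|A_i\|,\ h(\sqrt\omega A_i)\}\big)$ times in expectation.
This is at most $\Ot(1+\min\{\|A_i\|,\rank(A_i)\})$.
\item[(b)] If $\rank(A_i-R_i)\le k_i$ for all $i$, and $R$ stacks the matrices $R_i$, then block $i$ is called $\Ot(1+k_i+\|R\|)$ times, deterministically.
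\end{itemize}
\end{Corollary}
\begin{proof}
For (a), take $M_i=\omega A_iA_i^\top$ and put each block in the class that gives it the smaller bound.
For (b), put all blocks in $\calC$ and take $M_i=2K(A_i-R_i)(A_i-R_i)^\top+2\|R\|^2\mathrm{I}$.
In both cases apply \eqref{eq:indexbounds} and run $O(\log(1/\epsilon))$ stages.
\end{proof}

In (b), the low rank parts may have any size and any correlation with each other.
The next theorem shows that the index $h$ cannot be replaced by an essentially smaller quantity.
For $J\subseteq\{1,\dots,K\}$, let $A_J$ stack the blocks in $J$.

\begin{Theorem}
\label{th:lower}
There is an absolute constant $C$ with the following property.
Fix $A$, a set $J$, and positive semidefinite matrices $D_i$ with $A_JA_J^\top\succeq\Diag(D_i)_{i\in J}$.
Consider a randomized method that knows $A$ and $g$, and accesses $f_i$ by values, gradients and proximal operations of $f_i$ or $f_i^*$ with arbitrary scalar steps.
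Suppose that, for every instance satisfying Assumption \ref{ass:convex} and every given $r\ge\|y^*\|$, it returns $w$ with $\EE\|w-w^*\|^2\le\epsilon^2r^2$, where $\epsilon\le(K+\|A\|+2)^{-C}$.
Then, on some instance, its expected number of calls to the blocks in $J$ is at least
\[
\frac{1}{C\log(\|A\|+2)}\sum_{i\in J}\big(h(D_i^{1/2})-C\big).
\]
\end{Theorem}

The proof is given in Appendix \ref{app:lower}. The hard losses are quadratic and are not separable within a block.

Taking $J=\{i\}$ and $D_i=A_iA_i^\top$ shows that block $i$ needs about $h(A_i)$ calls, for every matrix.
By \eqref{eq:indexbounds}, Corollary \ref{cor:main}(a) is within a factor $\Ot(\sqrt\omega)$ of this bound.
It is therefore optimal for all blocks at once, up to logarithms, when $\omega$ is bounded.
If the nonzero singular values of $A_i$ are within a constant factor of each other, then $h(A_i)$ is of the order of $1+\min\{\|A_i\|,\rank(A_i)\}$, and the bound for that block is optimal for every $\omega$.
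Taking $J=\{1,\dots,K\}$ shows that the total count is also optimal whenever $AA^\top$ is within constant factors of its block diagonal part.

\section{Related Works}

In this section, we compare our results with three lines of work and credit the tools that we use.

The closest methods are the dual coordinate methods.
SDCA-ADMM \citep{Suzuki13} has a rate governed by $\max_i\|A_i\|^2$, and its analysis requires $B^\top$ to be injective and $\psi^*$ to grow quadratically on the kernel of $B$.
The accelerated methods of \citet{ZX17} and \citet{CERS18} depend on $\|A_i\|$ instead of its square, and our bound for sampled blocks is theirs.
\citet{WS16} showed that this bound is optimal for $A_i=\sigma\mathrm{I}$ in high dimension, where $h(A_i)$ is of order $\sigma$.
They also showed that deterministic methods need $\Omega(K^{3/2}\sigma)$ calls on this class, for which $\omega=K$.
Hence the factor $\sqrt\omega$ cannot be removed from the deterministic case of Theorem \ref{th:upper}.
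Primal methods with freshly drawn mini-batches \citep{AZ18} use a different access model, and their iteration count contains the spectral norm $\|A\|$.

The second line is cutting plane methods, which go back to \citet{Levin65} and \citet{Newman65}.
\citet{DJLPY22} minimize a sum of Lipschitz convex functions, each depending on $m_i$ coordinates, with $\Ot(\sum_im_i)$ subgradient calls.
They combine cutting planes with an interior point method, and they also use means of exponentially weighted distributions.
Their oracle is weaker than ours.
Their bound concerns the total number of calls and charges every dimension of every block, whereas ours holds block by block and charges only the large singular values.
\citet{Gladin26} gives a cutting plane method for a single oracle whose cost adapts to the dimension of the observed gradients.

The third line concerns bounds of the form $\min_k\{k+\sigma_{k+1}\}$.
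They are classical for conjugate gradients \citep{AL86}, and \citet{LZXYF23} study them for quadratic minimization.
\citet{KOS25} obtain related Schatten norm bounds for composite bilinear games.
These results count products with one matrix, and the nonlinear terms are absent or explicit.
Here the matrix is explicit and the cost lies in $K+1$ unknown nonlinear functions.

Our cuts are the affine minorants of \citet{Fitz88}, which also underlie projective splitting \citep{ES09}.
Comparing a free energy with a Gaussian distribution centered at the solution is a standard device in the analysis of exponential weights \citep{KN04}.
The lower bound adapts the conditioning argument of \citet{BHSW20} from Wishart matrices to random subspaces.

\section{Examples}
\label{sec:examples}

In this section, we apply the results to correlated sub-batches and to structured regularization.

\subsection{Correlated Sub-Batches}

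Take $\gamma=1$ and $\lambda=1/n$ in \eqref{eq:scaling}, with sub-batches of equal size.
Suppose that $z_j=c_i+e_j$ for $j\in I_i$, where the $c_i$ are arbitrary unit vectors and $\|[e_1,\dots,e_n]\|=O(1)$.
Then $\|A_i\|$ is about $\sqrt{n/K}$, and the rank of $A_i$ can be $n/K$.
Corollary \ref{cor:main}(b) with $k_i=1$ shows that $\Ot(1)$ calls to each sub-batch suffice.
The total is $\Ot(K)$, as it would be for orthogonal samples.

For general samples with $\|z_j\|\le1$, put $\kappa=\gamma/\lambda$. Then $\|A_i\|_F^2\le\kappa/K$, and each sub-batch is called
\[
\Ot\Big(1+\min\big\{(\kappa/K)^{1/2},\ (\omega\kappa/K)^{1/3}\big\}\Big)
\]
times. For bounded $\omega$, the total is $\Ot(K+K^{2/3}\kappa^{1/3})$, compared with $K+\sqrt{K\kappa}$ for the methods based on norms.
The exponent $1/3$ is optimal for general block losses.
To see this, apply Theorem \ref{th:lower} to mutually orthogonal sub-batches, each made of about $(\kappa/K)^{1/3}$ orthonormal vectors repeated equally often.

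\subsection{Overlapped Group and Graph Guided Regularization}

Consider
\[
\min_w\ \frac1n\sum_{j=1}^n\ell_j(z_j^\top w)+\sum_{G\in\calG}\psi_G(B_G^\top w)+\frac\lambda2\|w\|^2 ,
\]
where each $\psi_G$ is convex and $c_\psi$-Lipschitz, and the matrices $B_G$ are arbitrary.

\begin{Corollary}
A point with $\EE\|w-w^*\|^2\le\epsilon^2$ can be found with $\Ot(1+\rank(B_G))$ expected proximal operations of each $\psi_G$.
At the same time, the sub-batches obey the bounds of Corollary \ref{cor:main}, with $\omega$ or $R$ computed from the sub-batches alone.
\end{Corollary}
\begin{proof}
Replace $\psi_G$ by its Moreau envelope with parameter $\eta=\lambda\epsilon^2/(4|\calG|c_\psi^2)$.
This lowers the objective by at most $|\calG|\eta c_\psi^2/2$, so by strong convexity it moves the minimizer by at most $\epsilon/2$.
The envelope is $1/\eta$-smooth and its conjugate is $\psi_G^*+\frac\eta2\|\cdot\|^2$.
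Hence it gives a block with matrix $A_G=B_G^\top/\sqrt{\lambda\eta}$, and a call to this block is one proximal operation of $\psi_G$.
Make these blocks cutting blocks with $M_G=2|\calG|A_GA_G^\top$, and double the matrices $M_i$ of the sub-batches.
Then Assumption \ref{ass:majorant} holds and $h(M_G^{1/2})\le1+\rank(B_G)$.
The norms $\|M_G\|$ and $\|y^*\|$ are polynomially bounded in $1/\epsilon$ and the magnitudes of the data, so Theorem \ref{th:upper} gives the claim.
\end{proof}

Thus a group of the overlapped group lasso is processed $\Ot(|G|)$ times in the whole run, and an edge of a graph guided penalty is processed polylogarithmically many times.
No growth condition on $\psi^*$ and no lower bound on the singular values of $B$ is needed.

\section{Conclusion}

We proposed a splitting method that combines stochastic dual updates with center of gravity methods run inside the blocks.
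It converges exponentially, and the number of calls to a cutting block is governed by the index $h$ instead of the spectral norm.
A lower bound shows that this index is the right measure of the correlation within a sub-batch.

Two questions remain open.
The first is whether a randomized method can reach $\Ot(h(A_i))$ calls for all blocks and every $\omega$.
Sampling removes the effect of correlation between blocks, and cutting removes the effect of correlation within a block, but our analysis does not allow both on the same block.
The second is whether the exact means can be replaced by a computation cheap enough for practical use.

\appendix

\section{Appendix: Proof of Theorem \ref{th:upper}}
\label{app:upper}

We analyze one stage, conditionally on $y^\circ$.

We first check that the process is well defined.
During Flow, the functions $F_i$ are fixed, and the linear parts of the $V_i$ solve an ordinary differential equation whose right hand side is affine in the means.
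Each mean is continuous in $s$, and it is Lipschitz in the linear part of $V_i$ by the covariance bound in the proof of Lemma \ref{lem:energy}(ii).
Hence Flow has a unique solution.

We stop the process after $\bar\nu$ calls following the initialization, or at time $16$ if that comes first, and denote the stopping time by $\zeta$.
The limit $\bar\nu\to\infty$ is taken at the end.
Integration by parts shows that $\|\qbar-q^\circ\|_H$ is at most the Lipschitz constant of $V$ in this norm.
Since proximal maps are nonexpansive, Gr\"onwall's inequality and induction on the calls show that $y(s)$ is bounded on $[0,\zeta]$ by a deterministic constant.

In Steps 1 and 2 we fix a cutting block and drop its index. Its {\it free energy} is
\[
\Lambda:=-\theta\log\int e^{-V/\theta}\,d\pi_\theta,\qquad\pi_\theta:=\calN\big(q^\circ,\theta\,\Diag(\mathrm{I},H)\big).
\]
Initially $\Lambda=0$.
We number the calls to the block by $j=0,\dots,\nu-1$. Call $j$ is made at temperature $\theta^{(j)}=\theta^\circ(1+1/N)^j$, and the final temperature is $\theta=\theta^{(\nu)}$.
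For block $0$, let $U$ be the sum of the affine functions added by \eqref{eq:sample}, and let $\Delta=\sum\|d\|^2/8$ over the same rings.
For the other cutting blocks, put $U=0$ and $\Delta=0$.

\medskip
\noindent{\it Step 1 {\rm(}Lower bound of the free energy{\rm)}}:

We go through the operations. Raising the temperature does not decrease $\Lambda$, by Lemma \ref{lem:energy}(iii).

(i) The function added by a ring vanishes at $\qbar$, and its gradient has dual norm $\|A_i^\top d\|/(2\rho_i)\le\|d\|/2$.
By Lemma \ref{lem:energy}(ii), all rings together decrease $\Lambda$ by at most $\Delta$.

(ii) Suppose that call $j$ is a Cut. The function $X=\alpha(a-F)/\theta^{(j)}$ is concave.
Since $\EE_\mu[a]=a(\qbar)\ge Q(\qbar)$, we have $\EE_\mu[X]\ge\alpha e/\theta^{(j)}\ge1$.
By Lemma \ref{lem:grunbaum}, $\mu(X\ge1)\ge\exp(-1)$. Thus $\Lambda$ increases by
\[
-\theta^{(j)}\log\EE_\mu\big[\exp(-\max\{X,0\})\big]\ge-\theta^{(j)}\log\big(1-\exp(-1)+\exp(-2)\big)\ge\frac{\theta^{(j)}}4 .
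\]

(iii) The function added by a Restart is affine. Its value at $\qbar$ is $\frac14\|\qbar-b\|_H^2$, and its gradient has dual norm $\frac12\|\qbar-b\|_H$.
By Lemma \ref{lem:energy}(ii), $\Lambda$ increases by at least $\frac18\|\qbar-b\|_H^2$.

(iv) The first components of $p_i$ and $\qbar$ coincide, so $\EE_\mu[T_{p_i}]=Q(\qbar)-Q(\qbar-p_i)=Q(\qbar)$.
Therefore $d\Lambda/ds=-e$ during Flow.
Let $a$ and $d$ belong to the first call of the bundle, and write $\qbar-b=(\delta_u,\delta_v)$. Then
\begin{align*}
e\le Q(\qbar)-a(\qbar)&=\langle\delta_u,\delta_v\rangle-\langle d,\delta_v-\rho\delta_u\rangle-\frac\rho2\|d\|^2\\
&\le\frac{\|\delta_v\|^2}{2\rho}+\frac\rho2\|\delta_u\|^2\le\beta^2\|\qbar-b\|_H^2 ,
\end{align*}
where we maximized over $d$ and used $4\le\rho\le\beta$.
Suppose that the bundle was opened by call $j$. It has at most $L$ cuts and $N\ge2L$, so the temperature stays below $2\theta^{(j)}$ during its life.
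Neither condition holds during Flow, so $e\le2\theta^{(j)}\min\{\beta^2L,1/\alpha\}$.
Integrating over $0\le\alpha\le16$, the decrease of $\Lambda$ by Flow during the life of the bundle is at most
\begin{equation}
\label{eq:bundlecost}
2\theta^{(j)}\big(1+\log(16\beta^2L)\big)\le\Big(\frac{L-1}{16}-\frac18\Big)\theta^{(j)} .
\end{equation}
The last inequality reads $L\ge35+32\log(16\beta^2)+32\log L$.
It holds because $L\ge400\log\beta\ge554$, so that the three terms are at most $0.07L$, $0.32L$ and $0.4L$.

We now credit $\theta^{(j)}/8$ to each call $j$.
By \eqref{eq:bundlecost}, a call $j$ that opens a bundle needs a gain of $(L-1)\theta^{(j)}/16$ to cover this credit and the Flow of its bundle.
If it is caused by $\|\qbar-b\|_H^2\ge L\theta^{(j)}$, then (iii) supplies $L\theta^{(j)}/8$.
If it is caused by a full bundle, then that bundle had $L-1$ Cuts at temperatures at least $\theta^{(j)}/2$.
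By (ii), each of them has a surplus of at least $\theta^{(j)}/16$ over its own credit, which is enough.
Only call $0$ is left uncovered. Since $\sum_{j<\nu}\theta^{(j)}=N(\theta-\theta^\circ)$, we obtain
\begin{equation}
\label{eq:lowerenergy}
\Lambda\ge\frac N8(\theta-\theta^\circ)-\frac{L\theta^\circ}{16}-\Delta\ge\frac{N\theta}8-\frac{N\theta^\circ}4-\Delta .
\end{equation}

\medskip
\noindent{\it Step 2 {\rm(}Upper bound of the free energy{\rm)}}:

Fix the path up to the stop, and write $q^*=(u^*,v^*)$. Let
\[
\xi\sim\calN\big(0,\ \theta\rho^2\,\Diag(H^{-1},\mathrm{I})\big).
\]
We apply Lemma \ref{lem:energy}(i) to the law of $q^*+\xi$.
Since $\rho^2H^{-1}\preceq\mathrm{I}$, the formula for the divergence between Gaussian distributions gives
\begin{equation}
\label{eq:variational}
\Lambda\le\EE_\xi[V(q^*+\xi)]+\frac12\|q^*-q^\circ\|_H^2+\theta\log\det(H/\rho^2).
\end{equation}
At most $h(M^{1/2})=\rho/4$ eigenvalues of $H$ exceed $\rho^2$. Hence $\log\det(H/\rho^2)\le\frac\rho2\log\beta\le\rho L$.

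The function $V$ has three parts.
The first is $U$, which is affine.
The second comes from Restarts. It is affine and telescopes, so its value at $q^*$ is at most $\frac14\|q^*-q^\circ\|_H^2$.
The third is $\int_0^\zeta(F^s-T_{p_i(s)})\,ds$, where $F^s$ is the maximum of all cuts that the bundle alive at time $s$ has received by the stop.

Consider one bundle, opened at $b$, with cuts $a_l$ and steps $d_l$ from calls at points $q^l=(u^l,v^l)$.
These points satisfy $\|q^l-b\|_H^2\le L\theta$.
By \eqref{eq:call}, the gradient of $a_l-T_b$ is $(v^l-b_v,\,u^l-b_u)+(-\rho d_l,\,d_l)$.
Its inner product $\chi_l$ with $\xi$ is a centered Gaussian variable with
\[
\mathrm{Var}(\chi_l)\le2\theta\rho^2\|q^l-b\|_H^2+2\theta\rho^2\big(\rho^2d_l^\top H^{-1}d_l+\|d_l\|^2\big)\le2\rho^2L\theta^2+4\theta\rho^2\|d_l\|^2 .
\]
The term $\langle\nabla T_b,\xi\rangle$ is common to all cuts and has mean zero.
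Lemma \ref{lem:max} with $c=8\rho\theta$, followed by Lemma \ref{lem:cut}, therefore gives
\begin{align*}
\EE_\xi\big[\max_la_l(q^*+\xi)\big]
&\le\max_l\Big\{a_l(q^*)+\frac\rho4\|d_l\|^2\Big\}+\frac{\rho L\theta}8+8\rho\theta\log L\\
&\le Q(q^*)-\frac12\min_l\|u^*-u^l\|^2+\frac{\rho L\theta}8+8\rho\theta\log L .
\end{align*}
At every Flow time $s$ of this bundle we have $\|y_i(s)-u^l\|^2\le4L\theta$, because both points are within $\sqrt{L\theta}$ of $b_u$.
Hence $\frac12\|u^*-u^l\|^2\ge\frac14\|u^*-y_i(s)\|^2-2L\theta$.
Using $2L\le\rho L/2$ and $8\log L\le L/4$, we get
\[
\EE_\xi\big[(F^s-T_{p_i(s)})(q^*+\xi)\big]\le Q(q^*-p_i(s))-\frac14\|u^*-y_i(s)\|^2+\frac78\rho L\theta .
\]
Since $\zeta\le16$, the terms proportional to $\theta$ in \eqref{eq:variational} sum to at most $15\rho L\theta=N\theta/16$.
Combining this with \eqref{eq:lowerenergy} and restoring the index, every $i\in\calC$ satisfies, on every path,
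\begin{align}
\frac{N_i\theta_i}{16}+\frac14\int_0^\zeta\|y_i^*-y_i\|^2ds
\le\ &\frac34\|q_i^*-q_i^\circ\|_{H_i}^2+\frac{N_i\theta_i^\circ}4\notag\\
&+\int_0^\zeta Q(q_i^*-p_i)\,ds+U_i(q_i^*)+\Delta_i .
\label{eq:local}
\end{align}

\medskip
\noindent{\it Step 3 {\rm(}The sampled blocks{\rm)}}:

Consider a ring of block $i\in\calS$. Let $y$ and $p_i$ be the values before the ring, and $y_i^+=y_i+d/2$.
Its contribution to $U_0(q_0^*)+\Delta_0$ is $\frac1{2\rho_i}\langle d,A_i(w^*-y_0)\rangle+\frac18\|d\|^2$. Also,
\[
\frac12\|y_i^*-y_i^+\|^2-\frac12\|y_i^*-y_i\|^2=-\frac12\langle d,y_i^*-y_i\rangle+\frac18\|d\|^2 .
\]
By \eqref{eq:call} and Lemma \ref{lem:cut}, the sum of these two quantities is
\[
\frac1{2\rho_i}(a-T_{p_i})(q_i^*)\le\frac1{2\rho_i}\Big(Q(q_i^*-p_i)-\frac12\|y_i^*-y_i\|^2\Big).
\]
The right hand side is bounded and is determined before the ring, and the clock has rate $2\rho_i$.
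Summing over the rings and using the compensation formula for Poisson processes, we obtain
\begin{equation}
\label{eq:sampled}
\EE[U_0(q_0^*)+\Delta_0]\le\sum_{i\in\calS}\Big\{\frac12\|y_i^*-y_i^\circ\|^2+\EE\int_0^\zeta\Big(Q(q_i^*-p_i)-\frac12\|y_i^*-y_i\|^2\Big)ds\Big\}.
\end{equation}

\medskip
\noindent{\it Step 4 {\rm(}Summing over the blocks{\rm)}}:

Assumption \ref{ass:majorant} and $H_i\succeq M_i$ give $\sum_{i\in\calC\setminus\{0\}}A_i^\top H_i^{-1}A_i\preceq\mathrm{I}$ and $AH_0^{-1}A^\top\preceq\mathrm{I}$. Therefore
\[
\sum_{i\in\calC}\|q_i^*-q_i^\circ\|_{H_i}^2\le\sum_{i\in\calC}\|y_i^*-y_i^\circ\|^2+\|y^*-y^\circ\|^2 .
\]
We sum \eqref{eq:local} over $\calC$, take expectations and insert \eqref{eq:sampled}.
The terms $Q(q_i^*-p_i)$ cancel by \eqref{eq:cancel}, and $\sum_{i\in\calC}N_i\theta_i^\circ\le2r^2$. Thus
\begin{equation}
\label{eq:final}
\frac1{16}\sum_{i\in\calC}N_i\,\EE[\theta_i]+\frac14\EE\int_0^\zeta\|y(s)-y^*\|^2ds\le\frac32\|y^\circ-y^*\|^2+\frac{r^2}2 .
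\end{equation}
The right hand side does not depend on $\bar\nu$, and $\theta_i=\theta_i^\circ(1+1/N_i)^{\nu_i}$.
By monotone convergence, every cutting block makes finitely many calls almost surely.
The same holds for the sampled blocks. Hence the stage reaches time $16$, and \eqref{eq:final} holds with $\zeta=16$.

Now suppose that $\EE\|y^\circ-y^*\|^2\le r^2$. After averaging over $y^\circ$, the right hand side of \eqref{eq:final} is at most $2r^2$.
By Jensen's inequality, the output has mean squared error at most $8r^2/16=r^2/2$, which gives the rate by induction on the stages.
Moreover, $\EE[\theta_i/\theta_i^\circ]\le16(K+1)$ for $i\in\calC$.
Jensen's inequality and $\log(1+1/N_i)\ge1/(N_i+1)$ then give $\EE[\nu_i]\le(N_i+1)\log(16(K+1))$.
The asymptotic form follows from $\beta_i\le4(1+\|M_i\|^{1/2})$.
Finally, the clock of $i\in\calS$ rings $32\rho_i$ times in expectation. \qed

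\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

Put $h_i=h(D_i^{1/2})$, $k_i=\lfloor(h_i-1)/18\rfloor$ and $\tau_i=18k_i$.
We remove from $J$ the blocks for which $k_i$ is below the constant $k_0$ of Lemma \ref{lem:angle}. Their terms in the claimed bound are nonpositive when $C$ is large.
We set $f_i=0$ outside $J$.

\medskip
\noindent{\it Step 1 {\rm(}The instances{\rm)}}:

By minimality in \eqref{eq:index}, $D_i$ has at least $h_i$ eigenvalues larger than $(h_i-1)^2\ge\tau_i^2$.
Let $E_i$ be the span of its $2k_i$ leading eigenvectors, and fix a $k_i$-dimensional subspace $\calU_i\subset E_i$.
Draw uniformly random $k_i$-dimensional subspaces $\calV_i\subset E_i$ independently, and let $\Pi_i$ be the orthogonal projection onto $E_i\cap\calV_i^\perp$.
For $c_i\in\calU_i$ with $\|c_i\|\le1$, define
\[
f_i(t)=\frac12\|\Pi_it\|^2,\qquad
g(w)=\begin{cases}\sum_{i\in J}\|A_iw-c_i\|^2/(2\tau_i^2)&\big(w\in A_J^+\big(\prod_{i\in J}\calU_i\big)\big),\\+\infty&(\text{otherwise}),\end{cases}
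\]
where $A_J^+$ is the pseudoinverse.
Let $t\in\prod_i\calU_i$ and $w=A_J^+t$. The inequality $A_JA_J^\top\succeq\Diag(D_i)$ implies $A_Jw=t$ and
\[
\|w\|^2=t^\top(A_JA_J^\top)^+t\le\sum_it_i^\top D_i^+t_i\le\sum_i\|t_i\|^2/\tau_i^2 .
\]
Hence $g$ is $1$-strongly convex and Assumption \ref{ass:convex} holds.

The problem separates in the variables $t_i$. Its solution satisfies
\[
A_iw^*=\Gamma_ic_i,\qquad\Gamma_i:=(\mathrm{I}+\tau_i^2\Omega_i)^{-1},
\]
where $\Omega_i$ is the compression of $\Pi_i$ to $\calU_i$.
The smallest eigenvalue of $\Omega_i$ is $\Theta_i^2$, where $\Theta_i$ is the sine of the smallest principal angle between $\calU_i$ and $\calV_i$.
We have $\|A_iw^*\|\le1$ and $\|x_i^*\|\le1$, so $r=\sqrt{2K}$ is admissible.
Every permitted call to block $i$ can be answered from one product with $\Pi_i$.

\medskip
\noindent{\it Step 2 {\rm(}A test for the angle{\rm)}}:

Let $\delta=1/3200$ and $m=\lceil\log_5(4\sqrt{\|A\|+1}/\delta)\rceil$. Note that $k_i\le\|A\|+1$.
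Draw each $c_i^{(0)}$ uniformly from the unit sphere of $\calU_i$, and run the method $m$ times with the same subspaces.
After each run, replace $c_i$ by the projection of $A_iw$ onto the unit ball of $\calU_i$.

By Markov's inequality, with probability at least $1-\delta$ all runs have error at most $\epsilon r\sqrt{m/\delta}$.
Since $\|\Gamma_i\|\le1$, on this event
\[
\|c_i^{(m)}-\Gamma_i^mc_i^{(0)}\|\le m\|A\|\epsilon r\sqrt{m/\delta}\le10^{-m},
\]
provided that $C$ is large.
We say that block $i$ {\it passes} if $\|c_i^{(m)}\|\le2\cdot10^{-m}$.

If $\Theta_i\ge3/\tau_i$, then $\|\Gamma_i\|\le1/10$, and the block passes on the above event.
By Lemma \ref{lem:angle}(i), it passes with probability at least $1/2-\delta\ge3/8$.

If $\Theta_i\le1/\tau_i$, then $\|\Gamma_i\|\ge1/2$.
The vector $c_i^{(0)}$ is independent of $\calV_i$, so its component along a leading eigenvector of $\Gamma_i$ has absolute value at least $\delta/\sqrt{k_i}$ with probability at least $1-\delta$.
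In that case $\|\Gamma_i^mc_i^{(0)}\|\ge4\cdot10^{-m}$. Therefore
\begin{equation}
\label{eq:falsepass}
P(\text{block $i$ passes and }\Theta_i\le1/\tau_i)\le2\delta .
\end{equation}

\medskip
\noindent{\it Step 3 {\rm(}Counting the calls{\rm)}}:

Let $\mathcal{E}_i$ be the event that block $i$ passes and is called at most $k_i/2$ times in the $m$ runs.
It is determined by the transcript.
By Lemma \ref{lem:angle}(ii) and \eqref{eq:falsepass}, $P(\mathcal{E}_i)/200\le2\delta$, that is, $P(\mathcal{E}_i)\le1/8$.
Hence block $i$ is called more than $k_i/2$ times with probability at least $1/4$.
The expected total over $J$ and over the $m$ runs is then at least $\sum_ik_i/8$.
So a single run, on some instance, makes at least $\sum_ik_i/(8m)$ calls in expectation.
Since $m=O(\log(\|A\|+2))$, the theorem follows. \qed

\section{Auxiliary Lemmas}

\begin{Lemma}
\label{lem:energy}
Let $V$ be convex and Lipschitz, $\Sigma\succ0$, $\pi_\theta=\calN(q^\circ,\theta\Sigma)$, and $\Lambda_\theta(V)=-\theta\log\int e^{-V/\theta}d\pi_\theta$.
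Let $\qbar$ be the mean of $\mu\propto e^{-V/\theta}\pi_\theta$.
\begin{itemize}
\item[(i)] $\Lambda_\theta(V)=\min_{\mu'}\{\EE_{\mu'}[V]+\theta\KL(\mu'\|\pi_\theta)\}$, and $\mu$ attains the minimum.
\item[(ii)] If $a$ is affine, then $\Lambda_\theta(V+a)\ge\Lambda_\theta(V)+a(\qbar)-\frac12\nabla a^\top\Sigma\nabla a$.
\item[(iii)] $\Lambda_\theta(V)$ is nondecreasing in $\theta$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) The expression in braces equals $\Lambda_\theta(V)+\theta\KL(\mu'\|\mu)$.

(ii) By the inequality of \citet{BL76}, a distribution with a log-concave density relative to $\pi_\theta$ has covariance at most $\theta\Sigma$.
The function $t\mapsto\Lambda_\theta(V+ta)$ has derivative $a(\qbar)$ at $0$.
Its second derivative is $-1/\theta$ times the variance of $a$ under such a distribution, and so is at least $-\nabla a^\top\Sigma\nabla a$.

(iii) Every $\mu'$ with mean $\qbar$ satisfies
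\[
\theta\KL(\mu'\|\pi_\theta)=\tfrac12(\qbar-q^\circ)^\top\Sigma^{-1}(\qbar-q^\circ)+\theta\KL\big(\mu'\|\calN(\qbar,\theta\Sigma)\big).
\]
Let $\theta'<\theta$, and let $\mu'$ be the image of $\mu$ under $q\mapsto\qbar+\sqrt{\theta'/\theta}\,(q-\qbar)$.
Convexity gives $\EE_{\mu'}[V]\le\EE_\mu[V]$, and $\KL(\mu'\|\calN(\qbar,\theta'\Sigma))=\KL(\mu\|\calN(\qbar,\theta\Sigma))\ge0$.
Applying (i) at both temperatures gives $\Lambda_{\theta'}(V)\le\Lambda_\theta(V)$.
\end{proof}

The next lemma is a standard variant of the inequality of \citet{Grunbaum60}.

\begin{Lemma}
\label{lem:grunbaum}
If $\mu$ is a log-concave distribution and $X$ is concave and integrable, then $\mu(X\ge\EE_\mu[X])\ge\exp(-1)$.
\end{Lemma}
\begin{proof}
The set $\{(q,t)\mid X(q)\ge t\}$ is convex, so $\Phi(t)=\mu(X\ge t)$ is a marginal of a log-concave function and is log-concave \citep{Prekopa73}.
Also, $\mu(\Phi(X)\le t)\le t$ for $0\le t\le1$.
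By Jensen's inequality, $\log\Phi(\EE[X])\ge\EE[\log\Phi(X)]\ge\int_0^1\log t\,dt=-1$.
\end{proof}

\begin{Lemma}
\label{lem:max}
Let $\chi_l$ be at most $L$ centered Gaussian variables, let $t_l$ be real numbers, and let $c>0$. Then
$\EE[\max_l(t_l+\chi_l)]\le\max_l\{t_l+\mathrm{Var}(\chi_l)/(2c)\}+c\log L$.
\end{Lemma}
\begin{proof}
By Jensen's inequality, the left hand side is at most $c\log\sum_l\EE[\exp((t_l+\chi_l)/c)]$.
Evaluating the Gaussian moment generating functions gives the claim.
\end{proof}

\begin{Lemma}
\label{lem:angle}
Let $\calU$ be a fixed $k$-dimensional subspace of $\Real^{2k}$ and $\calV$ a uniformly random one.
Let $\Theta=\min\{\dist(v,\calU)\mid v\in\calV,\ \|v\|=1\}$.
There is an absolute constant $k_0\ge3$ such that the following hold for $k\ge k_0$.
\begin{itemize}
\item[(i)] $P(\Theta\ge1/(6k))\ge1/2$.
\item[(ii)] Conditionally on the projections onto $\calV$ of at most $k/2$ adaptively chosen vectors, $\Theta\le1/(18k)$ with probability at least $1/200$.
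\end{itemize}
\end{Lemma}
\begin{proof}
Write $\calV$ as the range of a $2k\times k$ standard Gaussian matrix $Y$, and let $Y_1$ be its $k\times k$ component along $\calU^\perp$. Then
\[
\sigma_k(Y_1)/\sigma_1(Y)\le\Theta\le\sigma_k(Y_1)/\sigma_k(Y).
\]
We use two known facts as $k\to\infty$.
First, the singular values of $Y$ lie in $[\sqrt k/3,3\sqrt k]$ with probability tending to one \citep{DS01}.
Second, $P(\sqrt k\,\sigma_k(Y_1)\ge t)\to\exp(-t-t^2/2)$ \citep{Edelman88}.
Taking $t=1/2$ gives (i). Taking $t=1/108$ gives, for large $k$,
\begin{equation}
\label{eq:smallangle}
P(\Theta\le1/(36k))\ge1/200 .
\end{equation}

For (ii), let $\calV_0\subset\calV$ and $\calV_1\subset\calV^\perp$ be spanned by the projections of the queries onto $\calV$ and $\calV^\perp$, and let $\calW=(\calV_0+\calV_1)^\perp$.
A query in the current $\calV_0+\calV_1$ reveals nothing. Any other query almost surely adds one dimension to both subspaces.
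So both have the same dimension $j\le k/2$.
The transcript is unchanged when $\calV$ is moved by an orthogonal map that fixes $\calV_0+\calV_1$ pointwise.
Hence, conditionally, $\calV=\calV_0\oplus\calV'$, where $\calV'$ is a uniformly random $(k-j)$-dimensional subspace of $\calW$, and $\dim\calW=2(k-j)$.

If $\calU\cap\calV_0\ne\{0\}$, then $\Theta=0$.
Otherwise, the projection onto $\calW$ is injective on $\calU\cap\calV_1^\perp$, which has dimension at least $k-j$.
Its image therefore contains a $(k-j)$-dimensional subspace $\calU'\subset(\calU+\calV_0)\cap\calW$ determined by the transcript.
For each unit vector $v'\in\calV'$, there is $v_0\in\calV_0$ with $\dist(v'+v_0,\calU)\le\dist(v',\calU')$, and $\|v'+v_0\|\ge1$.
Thus $\Theta$ is at most the corresponding quantity for the pair $(\calU',\calV')$ in $\calW$.
Since $k-j\ge k/2$, the claim follows from \eqref{eq:smallangle} in dimension $k-j$.
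\end{proof}

\end{document}
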